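\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\sU}{\mathscr U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\bf Optimal Feedback for Stochastic Linear Quadratic Controls\\ with a Convex $C^{1,1}$ Recursive Cost Functional}
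\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study linear stochastic control systems with bounded, measurable, deterministic coefficients, whose cost is defined by a nonlinear BSDE. The running and terminal costs are nonnegative and quadratic (or convex with Lipschitz gradient), and the running cost is uniformly convex in the control. The diffusion may be controlled and arbitrarily degenerate, and the control may be confined to a closed convex set. For every convex Lipschitz generator with Lipschitz gradient, we prove that the problem is closed-loop solvable: one Borel state feedback makes the closed-loop system strongly solvable, pathwise unique and optimal from every initial pair. The proof extends completion of squares to a value function that need not be twice differentiable. It uses no continuity of the feedback, and a constrained example in dimension $n\ge3$ has no optimal feedback that is H\"older continuous of order greater than $2/n$. For convex Lipschitz generators that are not smooth, we obtain closed-loop solvability when the diffusion is uncontrolled, and well-posed, uniformly $\e$-optimal feedbacks in general.

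\medskip

\noindent{\bf Keywords.} Linear quadratic control, recursive cost functional, $g$-expectation, closed-loop solvability, degenerate diffusion, pathwise uniqueness, control constraint.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N10, 49N35, 60H10.

\section{Introduction}

Fix a horizon $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\cF,\PP)$. For $t\in[0,T]$, let $\mathbb F^t=\{\cF^t_s\}_{s\ge t}$ be the augmented filtration generated by the increments of $W$ after time $t$. The state equation is
\begin{equation}\label{state}
dX(s)=\beta(s,X(s),u(s))\,ds+\Sigma(s,X(s),u(s))\,dW(s),\quad s\in[t,T],\qquad X(t)=x\in\R^n,
\end{equation}
where the drift and the columns of the $n\times d$ matrix $\Sigma$ are
$$\beta(s,x,u)=A(s)x+B(s)u+b(s),\qquad \Sigma_i(s,x,u)=C_i(s)x+D_i(s)u+\sigma_i(s).$$

{\bf(H1)} The functions $A,B,b,C_i,D_i,\sigma_i$ are deterministic, Borel and bounded. Controls take values in a nonempty closed convex set $U\subseteq\R^m$.

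\medskip

For $p\ge1$, let $\sU^p[t,T]$ be the set of $U$-valued, $\mathbb F^t$-progressively measurable processes with
$$\|u\|_p:=\Big[\E\Big(\int_t^T|u(s)|^2ds\Big)^{p/2}\Big]^{1/p}<\infty,$$
and put $\sU^{2+}[t,T]=\bigcup_{p>2}\sU^p[t,T]$. The cost of a control is $J(t,x;u)=Y(t)$, where $(Y,Z)$ solves the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
\left\{\begin{aligned}
&dY(s)=-\big[g(s,Y(s),Z(s))+f(s,X(s),u(s))\big]ds+\lan Z(s),dW(s)\ran,\quad s\in[t,T],\\
&Y(T)=\varphi(X(T)).
\end{aligned}\right.
\end{equation}
For $u\in\sU^2[t,T]$ the data of this equation are only integrable; its meaning in that case is recalled in Section 2. The functions $f,\varphi,g$ are deterministic and Borel, and all Lipschitz constants below are uniform in $s$.

\medskip

{\bf(H2)} There are $\delta>0$ and bounded Borel functions $L,l$ such that
$$f(s,x,u)=\delta\,|u+L(s)x+l(s)|^2+f_0(s,x,u).$$
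The functions $f_0(s,\cdot,\cdot)$ on $\R^n\times\R^m$ and $\varphi$ on $\R^n$ are nonnegative and convex, with Lipschitz gradients, and $f_0(\cdot,0,0)$ is bounded.

\medskip

{\bf(H3)} The generator $g(s,y,z)$ is convex and Lipschitz in $(y,z)$, and $g(\cdot,0,0)$ is bounded.

\medskip

{\bf(H4)} The gradient $\nabla g$ in $(y,z)$ exists and is Lipschitz in $(y,z)$.

\medskip

The main example of (H2) is the linear quadratic (LQ) one: $\varphi$ is a nonnegative quadratic polynomial and
$$f=\lan Qx,x\ran+2\lan Sx,u\ran+\lan Ru,u\ran+2\lan q,x\ran+2\lan r,u\ran+c\ge0,\qquad R\ge\delta I,$$
with bounded coefficients. Here $L=R^{-1}S$ and $l=R^{-1}r$. Costs that are bounded below by constants reduce to nonnegative ones by shifting $g$ and $y$.

\medskip

\noindent{\bf Problem (LQR).} Given $(t,x)$, find $\bar u\in\sU^2[t,T]$ with
$$J(t,x;\bar u)=\inf_{u\in\sU^2[t,T]}J(t,x;u)=:V(t,x).$$

Recursive criteria go back to Duffie and Epstein \cite{DE} and Peng \cite{P92,P97}. Yong \cite{Y08} began the study of LQ problems under a nonlinear $g$-expectation, and found a Riccati-type equation only in a special case. Li and Yong \cite{LY} recovered the Riccati theory by taking the linear generator $g=E(s)y+F(s)z$. They closed their paper by asking whether uniform convexity implies both open-loop and closed-loop solvability. Linear generators have since been treated on an infinite horizon \cite{LY2}, and with jumps, random coefficients and indefinite weights \cite{MLM}; see \cite{SY,SXY} for $g=0$.

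A linear generator amounts to a discount factor and a change of measure. Aversion to ambiguity, as in \cite{CE}, requires a nonlinear one, and we address the question of Li and Yong in that setting. The value function is then no longer quadratic in general. The formal optimal feedback depends on $V_{xx}$, because the control enters the diffusion. Without ellipticity, $V_{xx}$ is available only almost everywhere, while a degenerate state process may spend all its time in a null set. So it is not clear how to define the feedback, and no standard uniqueness theorem applies to the closed-loop equation.

The same difficulty is present for $g=0$ once the control is constrained or the cost is not quadratic. Compactness methods give Markovian optimal controls in a weak sense \cite{ENJ} (see \cite{BLRT} for existence with recursive costs), but they do not show that the feedback determines the state. Verification theorems for viscosity solutions \cite{GSZ,YZ} assume that suitable second-order superdifferentials exist along the trajectory. The closest synthesis results we know for degenerate convex problems, by Guo, Hu and Zhang \cite{GHZ} and by de Feo, \'Swi\k{e}ch and Wessels \cite{FSW}, construct Lipschitz feedbacks when the diffusion is uncontrolled. Hu and Zhou \cite{HZ} allow a controlled diffusion and a cone constraint, with a scalar state. Our results are as follows.

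\medskip

$\bullet$ Under (H1)--(H4), Problem (LQR) is closed-loop solvable (Theorem \ref{main}). One Borel feedback $\Psi$, in general nonlinear, gives a strongly solvable and pathwise unique closed-loop system and is optimal at every initial pair. To our knowledge this is new even for the constrained LQ problem with $g=0$ and a vector state.

\medskip

$\bullet$ Under the same hypotheses, completion of squares survives without a Riccati equation. The rate at which any control accumulates excess cost is bounded above and below in terms of $|u-\Psi(s,X)|$ (Theorem \ref{square}).

\medskip

$\bullet$ The uniqueness does not come from smoothness of $\Psi$. For each $n\ge3$ we give a constrained problem in which $\Psi(t,\cdot)$ is not H\"older continuous of any order greater than $2/n$, for almost every $t$ (Proposition \ref{rough}).

\medskip

$\bullet$ Under (H1)--(H3) alone, which allow $g=\kappa|z|$, closed-loop solvability holds if all $D_i$ vanish. For general $D_i$, one feedback represents all optimal controls, and there are well-posed feedbacks that are $\e$-optimal at all initial pairs (Theorem \ref{kink}).

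\medskip

The central step is Theorem \ref{initial}: for almost every $t$ and \emph{every} $x$, the optimal control has a deterministic initial value. Second differences of $V$ along the optimal path are bounded submartingales, up to controlled errors, so they cannot oscillate as time decreases to $t$. That second differences are subsolutions of the linearized Bellman equation is a classical idea \cite{Evans,Krylov}; here it replaces a regularity theorem. Defining a feedback through one-sided derivatives of the value function follows the deterministic syntheses of Berkovitz \cite{Ber} and Frankowska \cite{Fra}.

Section 2 formulates the problem. Section 3 treats open-loop solvability and the value function, by largely standard arguments. Section 4 introduces the rate of excess cost, and Section 5 proves the main results. Section 6 treats nonsmooth generators, and Section 7 concludes.

\section{BSDEs and the Formulation of Problem (LQR)}

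We fix $u_0\in U$, write $K$ for constants that may change from line to line, and often suppress the time variable. To a state-control pair $(X,u)$ we attach
$$v=u+LX+l,\qquad\text{so that}\qquad f(s,X,u)\ge\delta|v|^2.$$
Equation \eqref{state} is linear with bounded coefficients whether $u$ or $v$ is regarded as the input. Hence, for $p\ge1$, the $L^p$ norm of $\sup|X|$ is at most $K(1+|x|+\min\{\|u\|_p,\|v\|_p\})$. For two pairs with the same initial state, $\|u-u'\|_p\le K\|v-v'\|_p$.

For $q>1$, a BSDE with a Lipschitz driver $F(s,y,z)$ and terminal value $\xi$ has a unique $L^q$ solution whenever the right side of
\begin{equation}\label{Lq}
\big\|\sup|Y|\big\|_{L^q}+\|Z\|_q\le K\Big\||\xi|+\int_t^T|F(s,0,0)|ds\Big\|_{L^q}
\end{equation}
is finite, and this estimate holds \cite{BDHPS}. Thus \eqref{bsde} is well posed for $u\in\sU^{2+}[t,T]$. For $u\in\sU^2[t,T]$ we use the generalized solution of \cite{P97,LY}: replace $f,\varphi$ by $f\wedge N,\varphi\wedge N$, and let $J(t,x;u)\in(-\infty,\infty]$ be the increasing limit of the resulting costs. By \eqref{Lq}, the two definitions agree on $\sU^{2+}[t,T]$.

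A \emph{weight} is a solution of
$$d\Gamma=\Gamma\big(\mu\,ds+\lan\theta,dW\ran\big),\qquad\Gamma(t)=1,$$
where $(\mu,\theta)$ is progressively measurable and bounded by the Lipschitz constant of $g$. All moments of $\sup\Gamma$ and $\sup\Gamma^{-1}$ are bounded, uniformly over weights. In particular, for any process $w$,
\begin{equation}\label{CS}
\|w\|_1^2\le K\,\E\int_t^T\Gamma|w|^2ds.
\end{equation}
We use the usual linearization \cite{EPQ}. Suppose that $dY=-[g(r,Y,Z)+F]dr+\lan Z,dW\ran$ on $[t,s]$, and that $(Y',Z',F')$ satisfies the same relation. Suppose also that $\sup|Y-Y'|\in L^q$ for some $q>1$, and that $F\ge F'$ or $\int|F-F'|dr\in L^q$. Then, for some weight,
\begin{equation}\label{lin}
Y(t)-Y'(t)=\E\Big[\Gamma(s)\big(Y(s)-Y'(s)\big)+\int_t^s\Gamma\,(F-F')\,dr\Big].
\end{equation}
This contains the comparison and strict comparison theorems. Under (H4), we take for $(\mu,\theta)$ the average of $\nabla g$ on the segment from $(Y',Z')$ to $(Y,Z)$. If we take $(\mu,\theta)=\nabla g(r,Y',Z')$ instead, convexity gives \eqref{lin} with ``$\ge$''. Both statements have conditional versions starting at a stopping time.

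\begin{definition}\label{def}
(i) Problem (LQR) is \emph{open-loop solvable} if it has an optimal control at every $(t,x)\in[0,T)\times\R^n$.

(ii) A locally bounded Borel map $\Psi:[0,T]\times\R^n\to U$ is a \emph{well-posed feedback} if, for every $(t,x)$, the closed-loop system
\begin{equation}\label{closed}
dX=\beta\big(s,X,\Psi(s,X)\big)ds+\Sigma\big(s,X,\Psi(s,X)\big)dW,\quad s\in[t,T],\qquad X(t)=x,
\end{equation}
has the following two properties. It has an $\mathbb F^t$-adapted solution whose \emph{outcome} $\Psi(\cdot,X(\cdot))$ belongs to $\sU^2[t,T]$. On any filtered probability space, two continuous adapted solutions driven by the same Brownian motion are indistinguishable.

(iii) Problem (LQR) is \emph{closed-loop solvable} if there is a well-posed feedback whose outcome is optimal at every $(t,x)$.
\end{definition}

As in \cite{LY,SY}, the feedback must not depend on the initial state. Unlike there, it need not be affine.

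\section{Open-Loop Solvability and the Value Function}

In Sections 3--5 we assume (H1)--(H4). We first show that the optimal control has more than two moments, so that its cost is given by a classical BSDE. The argument is a stopping-time form of Gehring's lemma \cite{Geh,Kaz}.

\begin{proposition}\label{open}
There are $p>2$ and $K$, independent of the Lipschitz constant of $\nabla g$, with the following properties. At every $(t,x)$ there is a unique optimal control $\bar u$, and
\begin{equation}\label{growth}
\|\bar u\|_p\le K(1+|x|),\qquad \|u-\bar u\|_1^2\le K\big[J(t,x;u)-V(t,x)\big]\quad\forall u\in\sU^2[t,T].
\end{equation}
Moreover, $V(t,\cdot)$ is convex and $|V(t,x)|\le K(1+|x|^2)$.
\end{proposition}

\begin{proof}
By comparison and \eqref{Lq}, $J(t,\cdot\,;\cdot)$ is convex and continuous on $\R^n\times\sU^q[t,T]$ for each $q>2$. By weak compactness, $J(t,x;\cdot)$ has a minimizer $u^N$ among the controls with $|u-u_0|\le N$. Let $X,Y,v$ be the corresponding processes.

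Fix $s$, and let $Y'$ be the cost process of the control that switches from $u^N$ to $u_0$ at time $s$. Then $Y'(s)\le K(1+|X(s)|^2)$. The event $\{Y'(s)<Y(s)\}$ is null, since otherwise switching only on this event would lower the cost. By continuity of paths, $Y(s)\le K(1+|X(s)|^2)$ for all $s$, almost surely.

Let $\QQ$ be the Girsanov measure with kernel $g_z(s,0,0)$. The inequality form of \eqref{lin}, with $(Y',Z')=(0,0)$, gives
$$\E^\QQ\Big[\int_\tau^T|v|^2ds\,\Big|\,\cF^t_\tau\Big]\le K(1+|X(\tau)|^2)$$
for every stopping time $\tau$. Under $\QQ$ the state equation is still linear with bounded coefficients. Therefore the continuous increasing process
$$M(s)=1+\sup_{t\le r\le s}|X(r)|^2+\int_t^s|u^N|^2dr$$
satisfies $\E^\QQ[M(T)\,|\,\cF^t_\tau]\le K_0M(\tau)$, with $K_0$ independent of $N,t,x$. Stopping when $M$ first exceeds $\lambda\ge M(t)$ yields
$$\phi(\lambda):=\E^\QQ(M(T)-\lambda)_+\le K_0\lambda\,\QQ(M(T)>\lambda)=-K_0\lambda\phi'(\lambda)\quad\text{a.e.}$$
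Hence $\phi(\lambda)\le K_0M(t)(M(t)/\lambda)^{1/K_0}$, and $\E^\QQ M(T)^r\le K_rM(t)^r$ for $1<r<1+1/K_0$. By H\"older's inequality, $\|u^N\|_p\le K(1+|x|)$ for some $p>2$. A weak limit point $\bar u$ obeys the same bound, and its cost is at most that of any bounded control.

Let $\bar X,\bar Y,\bar Z,\bar v$ correspond to $\bar u$. Let $\bar\Gamma$ be the weight with $(\bar\mu,\bar\theta)=\nabla g(s,\bar Y,\bar Z)$,and put
$$\cL(u)=\E\Big[\bar\Gamma(T)\varphi(X(T))+\int_t^T\bar\Gamma f(s,X,u)\,ds\Big]\in[0,\infty].$$
The inequality form of \eqref{lin} and monotone convergence give
$$J(t,x;u)-J(t,x;\bar u)\ge\cL(u)-\cL(\bar u),\qquad u\in\sU^2[t,T].$$
We claim that $\bar u$ minimizes $\cL$. Bounded controls are dense in $\sU^p[t,T]$, so $\bar u$ minimizes $J$ there. Let $u$ be bounded, and compare $\bar u+\lambda(u-\bar u)$ with $\bar u$ by \eqref{lin}. By convexity of $f$ and $\varphi$,
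$$0\le\E\Big[\Gamma^\lambda(T)\big(\varphi(X(T))-\varphi(\bar X(T))\big)+\int_t^T\Gamma^\lambda\big(f(s,X,u)-f(s,\bar X,\bar u)\big)ds\Big].$$
As $\lambda\downarrow0$, the coefficients of $\Gamma^\lambda$ converge boundedly in measure to $(\bar\mu,\bar\theta)$. Thus $\sup|\Gamma^\lambda-\bar\Gamma|\to0$ in every $L^q$, and $\cL(u)\ge\cL(\bar u)$.

If $u$ is any control with $\cL(u)<\infty$, then $v$, and hence $u$, is square integrable under the Girsanov measure with kernel $\bar\theta$. Replacing $u$ by $u_0$ where $|u|>N$ approximates it in that norm, for which $\cL$ is continuous. This proves the claim.

By (H2), the claim improves to $\cL(u)-\cL(\bar u)\ge\delta\,\E\int_t^T\bar\Gamma|v-\bar v|^2ds$. With \eqref{CS}, this gives \eqref{growth} and uniqueness. Finally, $V(t,\cdot)$ is a partial minimum of a convex function, and $-K\le V(t,x)\le J(t,x;u_0)\le K(1+|x|^2)$.
\end{proof}

Let $\cG^u_{t,s}[\xi]$ be the initial value of the solution of \eqref{bsde} on $[t,s]$ with terminal value $\xi$. We need the following form of Peng's dynamic programming principle \cite{P92}.

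\begin{lemma}\label{dpp}
For $u\in\sU^{2+}[t,T]$ and $s\in[t,T]$,
$$Y(s)\ge V(s,X(s)),\qquad V(t,x)\le\cG^u_{t,s}[V(s,X(s))].$$
For the optimal control, $\bar Y(s)=V(s,\bar X(s))$.
\end{lemma}

\begin{proof}
Write $u$ as a Borel function of the increments of $W$ before and after $s$, and freeze the former. Almost surely, the result is a control in $\sU^{2+}[s,T]$ whose cost at $(s,X(s))$ is $Y(s)$, because Picard iteration commutes with freezing. This gives the first inequality.

Given $\e>0$, continuity in $x$ provides a countable Borel partition $\{O_i\}$ of $\R^n$ and points $x_i$ such that
$$|x'-x_i|\le1,\qquad J(s,x';\bar u^{s,x_i})\le V(s,x')+\e\qquad\forall x'\in O_i.$$
Here $\bar u^{s,x_i}$ is optimal at $(s,x_i)$. Use $u$ on $[t,s]$, and then $\bar u^{s,x_i}$ on the event $\{X(s)\in O_i\}$. This control is in $\sU^{2+}[t,T]$ by \eqref{growth}, and its cost is at most $\cG^u_{t,s}[V(s,X(s))]+K\e$. This gives the second inequality. The last assertion follows from the two inequalities and strict comparison.
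\end{proof}

Let $\Phi$ solve $d\Phi=A\Phi\,ds+\sum_iC_i\Phi\,dW_i$ with $\Phi(t)=I$. It is invertible, and $\sup|\Phi|$ has all moments. Changing the initial state by $e$, with the same control, changes the state by $\Phi e$.

\begin{proposition}\label{reg}
The function $V$ is locally Lipschitz, $V_x$ is continuous, and $V_x(t,\cdot)$ is locally Lipschitz. The weak derivatives satisfy
\begin{equation}\label{bounds}
|V_x|\le K(1+|x|),\qquad0\le V_{xx}\le K(1+|x|^2)I,\qquad|V_t|\le K(1+|x|^4).
\end{equation}
The first constant is independent of the Lipschitz constant of $\nabla g$. Moreover, $\Phi(s)^\top V_x(s,\bar X(s))=\eta(s)$, where
\begin{equation}\label{adjoint}
d\eta=-\big[\bar\mu\eta+\zeta\bar\theta+\Phi^\top f_x(s,\bar X,\bar u)\big]ds+\zeta\,dW,\qquad\eta(T)=\Phi(T)^\top\varphi_x(\bar X(T)).
\end{equation}
\end{proposition}

\begin{proof}
For $|e|\le1$, let $(Y^e,Z^e)$ solve \eqref{bsde} for the control $\bar u$ and the initial state $x+e$. Fix $2<q<p$. The gradients of $f$ and $\varphi$ grow linearly, so \eqref{Lq}, \eqref{growth} and H\"older's inequality give
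$$\big\|\sup|Y^e-\bar Y|\big\|_{L^q}+\|Z^e-\bar Z\|_q\le K(1+|x|)|e|.$$
The process $R^e=Y^e-\bar Y-\lan\eta,e\ran$ solves a linear BSDE with coefficients $(\bar\mu,\bar\theta)$. By (H2) and (H4), its terminal value and free term are bounded by
$$K|\Phi(T)e|^2\qquad\text{and}\qquad K\big(|\Phi e|^2+|Y^e-\bar Y|^2+|Z^e-\bar Z|^2\big).$$
Estimate \eqref{Lq} with exponent $q/2$ gives $\E\sup|R^e|\le K(1+|x|^2)|e|^2$. By Lemma \ref{dpp},
\begin{equation}\label{semi}
V(s,\bar X(s)+\Phi(s)e)-V(s,\bar X(s))\le\lan\eta(s),e\ran+R^e(s).
\end{equation}
At $s=t$, this places a paraboloid above the convex function $V(t,\cdot)$ near each point, touching it at that point. Hence $V(t,\cdot)$ is $C^{1,1}_{\rm loc}$ and satisfies the second bound in \eqref{bounds}. The first bound follows from convexity and quadratic growth. Replacing $e$ by $\pm\e e$ in \eqref{semi} and letting $\e\downarrow0$ identifies $\eta$.

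For the regularity in time, let $t<s$ and apply \eqref{lin} with $Y'\equiv V(s,x)$ and $Z'=0$:
$$\cG^u_{t,s}[V(s,X(s))]-V(s,x)=\E\Big[\Gamma(s)\big(V(s,X(s))-V(s,x)\big)+\int_t^s\Gamma\big(f+g(r,V(s,x),0)\big)dr\Big].$$
Here
\begin{gather*}
0\le V(s,X(s))-V(s,x)-\lan V_x(s,x),X(s)-x\ran\le K(1+|x|^2+|X(s)|^2)|X(s)-x|^2,\\
\big|\E[\Gamma(s)(X(s)-x)]\big|\le K\,\E\int_t^s\Gamma\,(1+|x|+|X|+|v|)\,dr.
\end{gather*}
Taking $u=u_0$ gives $V(t,x)-V(s,x)\le K(1+|x|^4)(s-t)$. Taking $u=\bar u$, and absorbing the term $|V_x||v|$ by $f\ge\delta|v|^2$, gives $V(t,x)-V(s,x)\ge-K(1+|x|^2)(s-t)$. Finally, $V_x$ is jointly continuous because $V$ is continuous and each $V(t,\cdot)$ is convex and differentiable.
\end{proof}

\section{The Defect of a Control}

From now on, a \emph{state-control pair} $(X,u)$ may live on any filtered probability space with a Brownian motion. We only require that $u$ be $U$-valued and progressively measurable, that $\int_t^T|u|^2ds<\infty$ almost surely, and that \eqref{state} hold. We extend $V$ constantly in time outside $[0,T]$.

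\begin{lemma}\label{ito}
Every state-control pair has a progressively measurable process $k$, called its \emph{defect}, such that
\begin{equation}\label{defect}
dV(s,X)=\big[k-f(s,X,u)-g(s,V,\Sigma^\top V_x)\big]ds+\lan\Sigma^\top V_x,dW\ran
\end{equation}
and $|k|\le K(1+|X|^2)(1+|X|^2+|u|^2)$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to space-time mollifications of $V$. By \eqref{bounds}, the drifts are bounded by $K(1+|X|^2)(1+|X|^2+|u|^2)$. Since $V$ and $V_x$ are continuous, all other terms converge uniformly in probability. So the integrated drifts converge, and their limit is absolutely continuous with the same bound on its density.
\end{proof}

We want to express $k$ through a deterministic function that is defined everywhere. Let $\gamma$ be a standard Gaussian vector in $\R^d$. For $0<h\le1$, a vector $\beta'$, a matrix $\Sigma'$ and $w\in\R^m$, put
\begin{align}
\cA_hV(t,x;\beta',\Sigma')&=\frac1h\Big(\E\,V\big(t+h,\,x+h\beta'+\sqrt h\,\Sigma'\gamma\big)-V(t,x)\Big),\notag\\
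k_h(t,x,w)&=\cA_hV(t,x;\beta,\Sigma)+f(t,x,w)+g\big(t,V(t,x),\Sigma^\top V_x(t,x)\big),\label{kh}
\end{align}
where $\beta$ and $\Sigma$ are evaluated at $(t,x,w)$. For a symmetric matrix $P\ge0$, define the Hamiltonian
$$H(t,x,w,y,p,P)=\lan p,\beta\ran+\tfrac12{\rm tr}(\Sigma^\top P\Sigma)+f(t,x,w)+g(t,y,\Sigma^\top p).$$
Since $H-\delta|w|^2$ is convex in $w$, it has a unique minimizer $\psi(t,x,y,p,P)$ over $U$. This minimizer is Borel, locally bounded, and continuous in $(x,y,p,P)$.

Regard $f,g,\psi$ as bounded functions of time with values in the spaces of continuous functions on an exhausting sequence of compact sets. Let $\cT\subset[0,T)$ be a Borel set of full measure whose elements are right Lebesgue points of all these functions and of the coefficients in (H1). Note that $\cT$ does not depend on the state.

\begin{lemma}\label{freeze}
Let $(X,u)$ be a state-control pair starting at $(t,x)$, with defect $k$.

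{\rm(i)} As $h\downarrow0$, $k_h(s,X(s),u(s))\to k(s)$ in $ds\otimes d\PP$-measure.

{\rm(ii)} Let $t\in\cT$, and let $\tau\in(t,T]$ be a stopping time before which $X$ and $u$ are bounded. If $w\in U$ and $h^{-1}\E\int_t^{(t+h)\wedge\tau}|u-w|^2ds\to0$, then
$$k_h(t,x,w)-\frac1h\,\E\int_t^{(t+h)\wedge\tau}k\,ds\to0.$$
\end{lemma}

\begin{proof}
In (i), let $\tau$ be the first time at which $|X|+\int|u|^2$ reaches a large constant. In both cases, stop $X$ at $\tau$ and denote the coefficients of the stopped process by $\beta(r),\Sigma(r)$. Multiply $V$ by a smooth spatial cutoff that equals one near the range of this process, obtaining $\widetilde V$. By polynomial growth and Gaussian tails, $\cA_h\widetilde V-\cA_hV\to0$ at each point of that range, for each $(\beta',\Sigma')$. Now $\widetilde V$ has bounded derivatives $\widetilde V_t,\widetilde V_x,\widetilde V_{xx}$. Let $\alpha$ be the drift of $\widetilde V(s,X(s))$. It is integrable, equals $k-f-g$ before $\tau$, and is bounded afterwards.

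Fix $s\le T-h$ and an $\cF_s$-measurable pair $(\beta',\Sigma')$, and write $\E_s$ for conditional expectation. Set
$$a=\int_s^{s+h}\beta\,dr,\qquad M=\int_s^{s+h}\Sigma\,dW,\qquad a'=h\beta',\qquad M'=\Sigma'\big(W(s+h)-W(s)\big).$$
For $F(y)=\widetilde V(s+h,X(s)+y)$,
$$\big|F(a+M)-F(a'+M')-\lan\nabla F(a'),M-M'\ran\big|\le K|a-a'|+K(|M|+|M'|)|M-M'|.$$
The linear term has conditional mean zero. Therefore
\begin{multline*}
\Big|\frac1h\E_s\int_s^{s+h}\alpha\,dr-\cA_h\widetilde V(s,X(s);\beta',\Sigma')\Big|\le\frac Kh\E_s\int_s^{s+h}|\beta-\beta'|\,dr\\
+K\Big(|\Sigma'|^2+\frac1h\E_s\int_s^{s+h}|\Sigma|^2dr\Big)^{1/2}\Big(\frac1h\E_s\int_s^{s+h}|\Sigma-\Sigma'|^2dr\Big)^{1/2}.
\end{multline*}
For (i), take $(\beta',\Sigma')=(\beta(s),\Sigma(s))$. By continuity of translations, the right side tends to zero in $L^1(ds\otimes d\PP)$, and $h^{-1}\E_s\int_s^{s+h}\alpha\,dr\to\alpha(s)$ in that space. This proves (i) before $\tau$, which suffices.

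For (ii), take $s=t$ and $(\beta',\Sigma')=(\beta,\Sigma)(t,x,w)$. Since $t\in\cT$ and $\PP(\tau\le t+h)\to0$, the right side tends to zero. For the same reasons, $h^{-1}\E\int_t^{(t+h)\wedge\tau}(f+g)\,ds$ tends to the sum of the last two terms in \eqref{kh}.
\end{proof}

\begin{lemma}\label{positive}
{\rm(i)} For all $t\in\cT$, $x\in\R^n$ and $w\in U$, we have $\liminf_{h\downarrow0}k_h(t,x,w)\ge0$.

{\rm(ii)} Every defect is nonnegative. For each $u\in\sU^{2+}[t,T]$ there is a weight with
\begin{equation}\label{excess}
J(t,x;u)-V(t,x)=\E\int_t^T\Gamma k\,ds.
\end{equation}
In particular, the optimal pair has zero defect.

{\rm(iii)} Outside a Lebesgue null set $\mathcal N\subset[0,T]\times\R^n$, for all $w\in U$,
$$\lim_{h\downarrow0}k_h(t,x,w)=V_t+H(t,x,w,V,V_x,V_{xx})\ge0.$$
\end{lemma}

\begin{proof}
For the constant control $w$, Lemma \ref{dpp}, \eqref{defect} and \eqref{lin} give $\E\int_t^{t+h}\Gamma^hk\,ds\ge0$ for some weight $\Gamma^h$. Here $k(s)$ is bounded in $L^2$ and $\|\Gamma^h(s)-1\|_{L^2}\le K\sqrt h$. If $\tau$ is the exit time of $X$ from the unit ball around $x$, capped at $T$, it follows that $\E\int_t^{(t+h)\wedge\tau}k\,ds\ge-o(h)$. Lemma \ref{freeze}(ii) now gives (i). Part (ii) follows from (i), Lemma \ref{freeze}(i) and \eqref{lin}.

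For (iii), let $(t,x)$, with $t\in\cT$, be a Lebesgue point of $(V_t,V_{xx})$ for parabolic cylinders. Put
$$R(r,y)=V(t+r,x+y)-V-V_t\,r-\lan V_x,y\ran-\tfrac12\lan V_{xx}y,y\ran.$$
The functions $\lambda^{-2}R(\lambda^2r,\lambda y)$ vanish at the origin together with their $y$-gradients. Their derivatives $\partial_r$ and $\partial_{yy}$ are locally bounded and tend to zero in $L^1_{\rm loc}$ as $\lambda\downarrow0$. By the Arzel\`a--Ascoli theorem, they tend to zero locally uniformly, so $R=o(|r|+|y|^2)$. Dominated convergence gives the limit, and (i) gives its sign.
\end{proof}

\section{Completing the Squares and the Closed-Loop Solvability}

We have to find, at every point of $\cT\times\R^n$, a value $w$ at which $k_h$ tends to zero. The exceptional set $\mathcal N$ cannot be ignored, because a solution of \eqref{closed} may stay in it.

\subsection{The initial value of the optimal control}

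\begin{theorem}\label{initial}
Let {\rm(H1)--(H4)} hold. Let $t\in\cT$ and $x\in\R^n$, let $(\bar X,\bar u)$ be the optimal pair, and put
$$\tau=\inf\big\{s\ge t:|\bar X(s)-x|+|\Phi(s)-I|\ge\tfrac12\big\}\wedge T.$$
Then $\bar u$ is essentially bounded before $\tau$, and there is a deterministic $w^*\in U$ such that
\begin{equation}\label{wstar}
\lim_{h\downarrow0}\frac1h\,\E\int_t^{(t+h)\wedge\tau}|\bar u(s)-w^*|^2ds=0.
\end{equation}
\end{theorem}

\begin{proof}
In this proof, constants may depend on $x$, but not on the parameters $0<\e\le1$ and $|e|\le1$.

\smallskip

\emph{Step 1. Second differences along the optimal path.} Put $X^e=\bar X+\e\Phi e$. Then $(X^e,\bar u)$ is a state-control pair. Its defect $k^e$ is nonnegative, and $k^0=0$. Set
\begin{gather*}
y^e=V(s,X^e),\qquad z^e=\Sigma(s,X^e,\bar u)^\top V_x(s,X^e),\\
S^e=\frac{y^e+y^{-e}-2y^0}{\e^2},\qquad\Lambda^e=\frac{z^e+z^{-e}-2z^0}{\e^2},\qquad\kappa^e=\frac{k^e+k^{-e}}{\e^2}\ge0.
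\end{gather*}
By \eqref{bounds}, on $[t,\tau]$ we have
$$0\le S^e\le K,\qquad|y^e-y^0|+|z^e-z^0|\le K\e(1+|\bar u|).$$
Take the second difference of \eqref{defect}, and expand $f$ and $g$ to first order around the values at $e=0$. The linear terms of $f$ cancel. Those of $g$ add up to $\e^2(g_yS^e+\lan g_z,\Lambda^e\ran)$. The remainders are at most $K\e^2(1+|\bar u|^2)$. Hence, on $[t,\tau]$,
\begin{equation}\label{second}
dS^e=(\kappa^e+r^e)\,ds+\lan\Lambda^e,dW\ran,\qquad|r^e|\le K(1+|\bar u|^2+|\Lambda^e|).
\end{equation}
For fixed $\e$, the process $\Lambda^e$ is square integrable up to $\tau$. Apply It\^o's formula to $(S^e)^2$ and use $S^e\kappa^e\ge0$:
$$\E\int_t^\tau|\Lambda^e|^2ds\le K+K\,\E\int_t^\tau(1+|\bar u|^2+|\Lambda^e|)\,ds.$$
So the left side is at most $K$. Taking expectations in \eqref{second} then bounds $\E\int_t^\tau\kappa^eds$. Altogether,
\begin{equation}\label{me}
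m_e(s):=\E\int_t^{s\wedge\tau}\big(\kappa^e+|r^e|+|\Lambda^e|^2\big)ds'\le K,\qquad\E\int_t^\tau k^e\,ds\le K\e^2.
\end{equation}
Since $S^e$ is bounded, It\^o's formula for the square of an increment also gives
\begin{equation}\label{incr}
\E|S^e(s\wedge\tau)-S^e(s'\wedge\tau)|^2\le K|m_e(s)-m_e(s')|.
\end{equation}

\emph{Step 2. An averaged Hessian.} Let $\rho$ be a smooth, even probability density supported in the unit ball, and put
$$P^\e(s)=\int V_{xx}(s,X^e(s))\rho(e)\,de,\qquad\Pi^\e(s)=\Phi(s)^\top P^\e(s)\Phi(s).$$
On $[t,\tau]$ these matrices are positive semidefinite and bounded, and $|P^\e-\Pi^\e|\le K|\Phi-I|$. Integrate by parts twice in $e$. Since $D^2\rho$ is even and has integral zero,
$$\Pi^\e=\frac1{\e^2}\int y^e\,D^2\rho(e)\,de=\frac12\int S^e\,D^2\rho(e)\,de.$$
By \eqref{incr}, the nondecreasing and uniformly bounded functions $m^\e=K\int_{|e|\le1}m_e\,de$ satisfy
\begin{equation}\label{Pi}
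\E|\Pi^\e(s\wedge\tau)-\Pi^\e(s'\wedge\tau)|^2\le|m^\e(s)-m^\e(s')|.
\end{equation}

\emph{Step 3. The control nearly minimizes the averaged Hamiltonian.} The map $e\mapsto X^e(s)$ is affine and invertible. By Fubini's theorem, $(s,X^e(s))\notin\mathcal N$ for almost every $(e,s,\omega)$. Lemmas \ref{freeze}(i) and \ref{positive}(iii) therefore give, almost everywhere and for all $w\in U$,
$$k^e=V_t(s,X^e)+H^e(\bar u)\ge H^e(\bar u)-H^e(w),$$
where $H^e(w)$ is $H(s,\cdot,w,V,V_x,V_{xx})$ evaluated at $X^e(s)$. This formula also provides versions of $k^e$ and $m_e$ that are measurable in $e$, as used in Step 2.

Put $\Xi(s)=\big(\bar X(s),V(s,\bar X(s)),V_x(s,\bar X(s))\big)$, a continuous process. Before $\tau$, replacing the arguments $(x,y,p)$ of $H^e(w)$ by $\Xi(s)$ changes its value by at most $K\e(1+|w|)$. Since $H$ is affine in $P$, integration against $\rho$ then produces the Hamiltonian with matrix $P^\e$. Choose $w=\psi(s,\Xi,P^\e)$, which is bounded. Strong convexity gives
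$$\delta\,|\bar u-\psi(s,\Xi,P^\e)|^2\le\int k^e\rho(e)\,de+K\e(1+|\bar u|).$$
By \eqref{me},
\begin{equation}\label{near}
\E\int_t^\tau|\bar u-\psi(s,\Xi,P^\e)|^2ds\le K\e.
\end{equation}
In particular, $\hat u:=\bar u\,{\bf1}_{[t,\tau)}$ is essentially bounded.

\smallskip

\emph{Step 4. The limit at the initial time.} Let $\chi(P)=\psi(t,\Xi(t),P)$, and define
$$\lambda(h)=\limsup_{\e\downarrow0}\frac1h\,\E\int_t^{t+h}\big|\hat u(s)-\chi\big(\Pi^\e(s\wedge\tau)\big)\big|^2ds.$$
All arguments of $\psi$ that occur lie in a fixed compact set $\mathbb K$. Let $\varpi$ be the modulus of continuity of $\psi(t,\cdot)$ on $\mathbb K$. For $s<\tau$,
$$|\psi(s,\Xi(s),P^\e(s))-\chi(\Pi^\e(s))|\le\sup_{\mathbb K}|\psi(s,\cdot)-\psi(t,\cdot)|+\varpi\big(|\Xi(s)-\Xi(t)|+K|\Phi(s)-I|\big).$$
The right side does not depend on $\e$. Since $t\in\cT$ and $\PP(\tau\le t+h)\to0$, estimate \eqref{near} implies that $\lambda(h)\to0$ as $h\downarrow0$.

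By Helly's theorem, $m^\e$ converges pointwise along a sequence $\e\downarrow0$ to a bounded nondecreasing function $m$. This function may jump at $t$, but $m(t+h)-m(t+)\to0$. For each $\nu>0$, uniform continuity gives $|\chi(P)-\chi(P')|^2\le\nu+K_\nu|P-P'|^2$ on the relevant compact set. Use \eqref{Pi} and let $\e\downarrow0$ along the sequence. For $0<h'\le h$ we obtain
\begin{equation}\label{cauchy}
\frac1{hh'}\int_t^{t+h}\!\!\int_t^{t+h'}\E|\hat u(s)-\hat u(s')|^2ds'ds\le3\Big[\lambda(h)+\lambda(h')+\nu+K_\nu\big(m(t+h)-m(t+)\big)\Big].
\end{equation}
Thus the left side tends to zero as $h\downarrow0$, uniformly in $h'\le h$. Consequently, the averages $h^{-1}\int_t^{t+h}\hat u\,ds$ converge in $L^2(\Omega)$. Their limit $w^*$ is measurable with respect to $\bigcap_{h>0}\cF^t_{t+h}$, so it is deterministic by Blumenthal's zero-one law. It lies in $U$, because the averages do on $\{\tau>t+h\}$. Applying Jensen's inequality in $s'$ to \eqref{cauchy}, and letting first $h'$ and then $h$ tend to zero, gives \eqref{wstar}.
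\end{proof}

\subsection{Closed-loop solvability}

Because $V(t+h,\cdot)$ and $g$ are convex, $k_h(t,x,w)-\delta|w|^2$ is convex in $w$. Hence
$$\Psi_h(t,x)=\mathop{\rm argmin}_{w\in U}k_h(t,x,w)$$
is a well-defined Borel function. It is the best control value for one Euler step of length $h$, followed by optimal play.

\begin{theorem}\label{square}
Let {\rm(H1)--(H4)} hold. For every $t\in\cT$ and every $x\in\R^n$, the limit $\Psi(t,x)=\lim_{h\downarrow0}\Psi_h(t,x)$ exists, and
\begin{equation}\label{everywhere}
\lim_{h\downarrow0}\ \min_{w\in U}k_h(t,x,w)=0.
\end{equation}
Put $\Psi(t,\cdot)=u_0$ for $t\notin\cT$. Then $\Psi$ is Borel and $|\Psi(t,x)|\le K(1+|x|^3)$. The defect of every state-control pair satisfies, almost everywhere,
\begin{equation}\label{twosided}
\delta\,|u-\Psi(s,X)|^2\le k\le K(1+|X|^2)\,|u-\Psi(s,X)|^2+K(1+|X|^5)\,|u-\Psi(s,X)|.
\end{equation}
The last term can be omitted if $U=\R^m$. Finally, for almost every $(t,x)$,
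\begin{equation}\label{hjb}
V_t+\min_{w\in U}H(t,x,w,V,V_x,V_{xx})=0,\qquad\Psi=\psi(t,x,V,V_x,V_{xx}).
\end{equation}
\end{theorem}

\begin{proof}
The gradient in $w$ of the first term of \eqref{kh} is
$$\E\Big[\Big(B+\frac1{\sqrt h}\sum_i\gamma_iD_i\Big)^{\!\top}V_x\big(t+h,\,x+h\beta+\sqrt h\,\Sigma\gamma\big)\Big].$$
In the terms containing $\gamma_i$ we may subtract $V_x(t+h,x)$. By \eqref{bounds}, (H2) and (H4), it follows that $|\nabla_wk_h(t,x,u_0)|\le K(1+|x|^3)$, and that $\nabla_wk_h(t,x,\cdot)$ has Lipschitz constant at most $K(1+|x|^2+hr^2)$ on $\{|w|\le r\}$. Strong convexity then gives $|\Psi_h|\le K(1+|x|^3)$. For fixed $(t,x)$ and $w\in U$, as $h\downarrow0$,
\begin{equation}\label{taylor}
\delta|w-\Psi_h|^2\le k_h(w)-k_h(\Psi_h)\le|\nabla_wk_h(\Psi_h)|\,|w-\Psi_h|+K(1+|x|^2)|w-\Psi_h|^2+o(1).
\end{equation}
Here $|\nabla_wk_h(\Psi_h)|\le K(1+|x|^5)+o(1)$, and this gradient vanishes if $U=\R^m$.

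Let $t\in\cT$. The functions $k_h(t,x,\cdot)$ are equi-Lipschitz on bounded sets. Applying Lemma \ref{positive}(i) at the limit points of $\Psi_h$, we get $\liminf k_h(\Psi_h)\ge0$. On the other hand, the optimal pair has zero defect, so Theorem \ref{initial} and Lemma \ref{freeze}(ii) give $k_h(w^*)\to0$. The left inequality in \eqref{taylor}, with $w=w^*$, now shows that $\Psi_h\to w^*$ and $k_h(\Psi_h)\to0$. Thus $\Psi(t,x)=w^*$, and \eqref{everywhere} holds.

Given a state-control pair, choose a sequence $h\downarrow0$ along which the convergence in Lemma \ref{freeze}(i) holds almost everywhere. Evaluating \eqref{taylor} at $(s,X(s),u(s))$ and passing to the limit gives \eqref{twosided}. Outside $\mathcal N$, the function $V_t+H$ is nonnegative on $U$ and vanishes at $w^*$, which is \eqref{hjb}.
\end{proof}

Formulas \eqref{excess} and \eqref{twosided} play the role of completion of squares. They lead to the main result.

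\begin{theorem}\label{main}
Let {\rm(H1)--(H4)} hold. Then Problem {\rm(LQR)} is closed-loop solvable. More precisely, the map $\Psi$ of Theorem \ref{square} is a well-posed feedback, and at every initial pair its outcome is the unique optimal control.
\end{theorem}

\begin{proof}
The optimal pair has zero defect. By the left inequality in \eqref{twosided}, $\bar u=\Psi(s,\bar X)$ almost everywhere. So $\bar X$ is an $\mathbb F^t$-adapted solution of \eqref{closed}, and its outcome is optimal.

For uniqueness, let $(X^1,u^1)$ and $(X^2,u^2)$ be any two state-control pairs with the same initial pair and the same Brownian motion. Their midpoint $(X^0,u^0)$ is also a state-control pair. We use the same superscripts for the terms in \eqref{defect}. The process
$$\Delta=V(s,X^1)+V(s,X^2)-2V(s,X^0)$$
is nonnegative and starts at zero. Let $\Lambda$ be its martingale integrand, and let $\Gamma$ be the weight whose coefficients $(\mu,\theta)$ are $\nabla g$ at the arguments of $g^0$. By convexity,
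$$g^1+g^2-2g^0\ge\mu\Delta+\lan\theta,\Lambda\ran,\qquad f^1+f^2-2f^0\ge\frac\delta2|v^1-v^2|^2.$$
Since $k^0\ge0$, the drift of $\Gamma\Delta$ is at most $\Gamma\big(k^1+k^2-\frac\delta2|v^1-v^2|^2\big)$. Localization and monotone convergence give, for every stopping time $\tau$,
\begin{equation}\label{mid}
\frac\delta2\,\E\int_t^\tau\Gamma|v^1-v^2|^2ds\le\E\int_t^\tau\Gamma\,(k^1+k^2)\,ds.
\end{equation}
Now let $X^1,X^2$ solve \eqref{closed}. With their outcomes they form state-control pairs, because $\Psi$ is locally bounded. The right inequality in \eqref{twosided} gives $k^1=k^2=0$. Hence $v^1=v^2$. So $X^1$ and $X^2$ solve the same linear equation, and they coincide.
\end{proof}

\begin{remark}\label{canonical}
Suppose that a locally bounded Borel map $\Psi'$, continuous in $x$, generates the optimal control at every initial pair. Then $\Psi'(t,\cdot)=\Psi(t,\cdot)$ for almost every $t$. Indeed, if $t\in\cT$ is a Lebesgue point of $s\mapsto\Psi'(s,\cdot)$ on every compact set, then the limit $w^*$ in \eqref{wstar} equals $\Psi'(t,x)$.
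\end{remark}

\begin{remark}
Let $U=\R^m$, let $f$ and $\varphi$ be quadratic, and let $g=E(s)y+\lan F(s),z\ran$. Then $J$ is quadratic in $(x,u)$, the unique minimizer is affine in $x$, and $V(t,\cdot)$ is a quadratic polynomial. So $\Psi_h$ and $\Psi$ are affine in $x$, with bounded coefficients. For $d=1$, the terms of degree two in \eqref{hjb} form the Riccati equation of \cite{LY}. This answers the question of Li and Yong for bounded data satisfying (H2). That special case can also be deduced from \cite{SY} by Girsanov's theorem.
\end{remark}

\subsection{A rough optimal feedback}

The next example shows that Theorem \ref{main} reaches feedbacks far from the Lipschitz class. For $n\ge5$, the exponent is below even the threshold $1/2$ of the scalar Yamada--Watanabe theorem \cite{YW}.

\begin{proposition}\label{rough}
For each $n\ge3$ there is a problem satisfying {\rm(H1)--(H4)}, with $d=1$, $g=0$ and a polyhedral cone $U$, with the following property. For almost every $t$, the map $\Psi(t,\cdot)$ is not locally H\"older continuous of any order $\alpha>2/n$.
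\end{proposition}

By Remark \ref{canonical}, no other locally bounded optimal feedback is H\"older continuous in $x$ of such an order.

\begin{proof}
Let $T=1$, and let $a:[0,1]\to[0,1]^{n-2}$ be Borel and preserve Lebesgue measure. Write $x=(x_1,x_2,x')$ and $u=(u_1,u',u'')$, where $x',u',u''\in\R^{n-2}$. Put $c=x'-a(s)$, and take
\begin{gather*}
dX_1=u_1\,dW,\qquad dX_2=0,\qquad dX'=0,\qquad U=\{u:\ 0\le u_1\le\min(u_i',u_i'')\ \text{for all }i\},\\
f=(u_1-x_2)^2+|u'-c|^2+|u''+c|^2,\qquad\varphi=(x_1)_+^2.
\end{gather*}
Here $H=\frac12P_{11}u_1^2+f$. Minimize first over $u',u''$, and set
$$G(r)=r+\sum_i\big[(r-c_i)_++(r+c_i)_+\big].$$
This function is increasing and $(2n-3)$-Lipschitz, and $G(0)=|c|_1:=\sum_i|c_i|$. The first component $\psi_1$ of the minimizer is zero if $x_2\le|c|_1$. Otherwise it is the root $r\in(0,x_2]$ of $G(r)+\frac12P_{11}r=x_2$.

Assume that $x_2>0$ and $|c|_1\le x_2/2$. For $0\le P_{11}\le2$ the root is at least $x_2/(4n)$. Subtracting the equations for two values of $P_{11}$, we get
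\begin{equation}\label{gap}
\psi_1(P)-\psi_1(\widetilde P)\ge\frac{x_2}{16n^2}\qquad\text{if}\quad0\le P_{11}\le\tfrac12,\quad\tfrac32\le\widetilde P_{11}\le2.
\end{equation}

For each control, $J-x_1^2$ is concave in $x_1$. Hence $0\le V_{x_1x_1}\le2$. Let $V^0(t,x_2,x')=\int_t^1\min_Uf\,ds$. Jensen's inequality gives $V\ge V^0+\varphi$. The deterministic control that minimizes $f$ pointwise satisfies $0\le u_1\le x_2{\bf1}_{\{|x'-a(s)|_1<x_2\}}$. Using it, we obtain
$$0\le V-V^0-\varphi\le x_2^2(2x_2)^{n-2}=:\ell^2/8,\qquad\ell>0.$$
So the second difference quotient of $V$ in $x_1$, with step $\ell$, is at least $7/4$ at $x_1=\ell$ and at most $1/4$ at $x_1=-\ell$. It follows that $V_{x_1x_1}\ge3/2$ on a subset of $[0,2\ell]$ of positive measure, and $V_{x_1x_1}\le1/2$ on such a subset of $[-2\ell,0]$.

Now use \eqref{hjb}, \eqref{gap} and Fubini's theorem. For almost every $t$, and almost every $(x_2,x')$ with $|x'-a(t)|_1\le x_2/2$, the function $\Psi_1$ oscillates by at least $x_2/(16n^2)$ on an $x_1$-interval of length $4\ell=Kx_2^{n/2}$. Letting $x_2\downarrow0$ excludes H\"older continuity of order $\alpha>2/n$ near $(0,0,a(t))$.
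\end{proof}

\section{Nonsmooth Generators}

We now drop (H4). This admits the $\kappa$-ignorance generators of \cite{CE}.

\begin{theorem}\label{kink}
Let {\rm(H1)--(H3)} hold.

{\rm(i)} At every initial pair there is a unique optimal control $\bar u$, and $\bar u\in\sU^{2+}[t,T]$. There is a Borel map $\Psi$, independent of the initial pair, such that $\bar u=\Psi(s,\bar X)$ almost everywhere.

{\rm(ii)} For every $\e>0$ there is a well-posed feedback whose outcome costs at most $V(t,x)+\e$ at every $(t,x)$.

{\rm(iii)} If $D_1=\dots=D_d=0$, then Problem {\rm(LQR)} is closed-loop solvable, by a feedback of linear growth.
\end{theorem}

\begin{proof}
Let $g_j$ be the mollification of $g$ in $(y,z)$ at scale $4^{-j}$. It satisfies (H3), uniformly in $j$, and (H4). We mark the objects of the corresponding problem by $j$. By \eqref{lin},
$$J-K4^{-j}\le J^j\le J+K4^{-j}$$
for all initial pairs and controls. So Theorem \ref{main}, applied to $g_j$, proves (ii).

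By \eqref{growth}, the optimal controls $\bar u^j$ are bounded in $\sU^p[t,T]$, and $\|\bar u^i-\bar u^j\|_1^2\le K(4^{-i}+4^{-j})$. They therefore converge in $\|\cdot\|_q$ for every $q<p$, and the limit $\bar u$ is optimal. Any optimal control $u$ satisfies $\|u-\bar u^j\|_1^2\le K4^{-j}$, so $u=\bar u$. Applying \eqref{excess}, \eqref{twosided} and \eqref{CS} to $(\bar X,\bar u)$ in the $j$th problem gives
$$\|\bar u-\Psi^j(\cdot,\bar X)\|_1\le K2^{-j}.$$
Hence $\Psi^j(s,\bar X)\to\bar u$ almost everywhere. Define $\Psi=\lim_j\Psi^j$ where this limit exists, and $\Psi=u_0$ elsewhere. This proves (i).

For (iii), the minimizer $\psi(t,x,p)$ of $\lan p,Bw\ran+f(t,x,w)$ does not depend on $y$, $P$ or $j$. Let $\cT^*=\bigcap_j\cT^j$. Since $\Sigma$ does not depend on $w$,
$$k^j_h(t,x,w)-k^j_h(t,x,w')\to\lan V_x^j(t,x),B(w-w')\ran+f(t,x,w)-f(t,x,w')\qquad(h\downarrow0).$$
By Theorem \ref{square}, $\Psi^j(t,x)=\psi(t,x,V_x^j(t,x))$ for $t\in\cT^*$. By Lemma \ref{freeze}(i) and the first bound in \eqref{bounds}, with $K$ independent of $j$,
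\begin{equation}\label{D0}
|\Psi^j(t,x)|\le K(1+|x|),\qquad k^j\le K(1+|X|+|u|)\,|u-\Psi^j(s,X)|.
\end{equation}

We claim that $\Psi^j(t,x)$ converges at every point of $\cT^*\times\R^n$. Let $p_0$ be any limit point of the bounded sequence $V^j_x(t,x)=\eta^j(t)$. By \eqref{adjoint}, \eqref{Lq} and \eqref{growth}, the drifts and martingale integrands of $\eta^j$ are bounded in $L^2(ds\otimes d\PP)$. Along a subsequence they converge weakly, so $\eta^j$ converges weakly in this space to a continuous It\^o process $\eta$ with $\eta(t)=p_0$. For every $w\in U$,
$$\big\lan B^\top(\Phi^\top)^{-1}\eta^j+f_u(s,\bar X^j,\bar u^j),\,w-\bar u^j\big\ran\ge0\quad\text{a.e.}$$
Integrate this over any measurable set on which $\Phi^{-1}$ is bounded. Since $(\bar X^j,\bar u^j)$ converges strongly in $L^2$, the inequality passes to the limit. Taking $w$ in a countable dense subset of $U$, we obtain $\bar u=\psi\big(s,\bar X,(\Phi^\top)^{-1}\eta\big)$ almost everywhere. The last two arguments have continuous paths and $t\in\cT^*$, so
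$$\frac1h\int_t^{t+h}\bar u\,ds\to\psi(t,x,p_0)\quad\text{a.s.}$$
Thus $\psi(t,x,p_0)$ is the same for all limit points $p_0$. This proves the claim.

Finally, let $X^1,X^2$ solve \eqref{closed} for $\Psi$, and let $\tau$ be the first time at which either leaves a large ball, capped at $T$. By the claim and \eqref{D0}, their defects in the $j$th problem tend to zero boundedly before $\tau$. Inequality \eqref{mid} for the $j$th problem, together with \eqref{CS} and the uniform moment bounds on weights, gives $v^1=v^2$ before $\tau$. Since the ball is arbitrary, $X^1=X^2$. With (i), this proves (iii).
\end{proof}

\section{Conclusions}

For linear systems with bounded deterministic coefficients and costs satisfying (H2), closed-loop solvability needs neither a linear generator nor a nondegenerate diffusion. It holds for every convex Lipschitz generator with Lipschitz gradient, under any closed convex control constraint. The Riccati equation is replaced by \eqref{everywhere}, a form of the Bellman equation that holds at every state for almost every time.

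One case of convex Lipschitz generators is not settled here. If (H4) fails and the control enters the diffusion, Theorem \ref{kink} gives a feedback that generates all optimal controls, but we have not proved that its closed-loop system has no other solution. Indefinite weights and random coefficients are also outside the scope of this paper.

\end{document}
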